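# Dual Averaging With Prox-Functions That Grow at a Single Point: New Algorithms and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual-averaging-type (DA-type) methods for $\min_x f(\mathsf Ax)+h(x)$, where $f$ is convex and Lipschitz and the prox-function $h$ is accessed by minimizing its linear perturbations. Zhao proved an $O(1/k)$ primal-dual rate when $h$ is strongly convex on every compact convex subset of its domain and $\operatorname{dom}h^*$ satisfies one of two further conditions. We first show that, with a simple safeguard, both further conditions can be dropped, in any norm and with a smaller constant. We then remove strong convexity. A new parameter-free method attains the $O(1/k)$ primal-dual rate when $h$ grows quadratically above one supporting hyperplane, near one optimal solution. Under this hypothesis the original DA method need not converge. More generally, growth of order $1/q$ gives the rate $O(k^{-1/(2-2q)})$ for every $q\in[0,1)$, where $q=0$ imposes no growth condition. We prove a matching lower bound in high dimension.

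## 1 Introduction

We consider the convex problem and its dual
$$P_*:=\min_{x\in\mathbb R^n}\{P(x):=f(\mathsf Ax)+h(x)\},\tag{P}$$
$$\min_y\{D(y):=h^*(-\mathsf A^*y)+f^*(y)\},\tag{D}$$
where $\mathsf A$ is linear and the two functions are given as follows.

- $f$ is convex and globally Lipschitz. We can compute its value and a subgradient at any point.
- $h$ is proper, closed and convex. We can evaluate it, and for any $v$ we can either solve
$$\min_x\ \langle v,x\rangle+h(x)\tag{$\mathrm S_v$}$$
or recognize that no solution exists.

No proximal operator is available. Put $\mathcal V:=\mathsf A^*(\operatorname{cl}\operatorname{dom}f^*)$, a compact convex set, and let $G$ be its diameter in the dual norm.

Dual averaging (DA) [1] solves $(\mathrm S_v)$ at weighted averages of past subgradients. It converges at rate $O(1/k)$ when $h$ is strongly convex [2, 3]. Zhao [4] went beyond strong convexity using three conditions:

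- **(Z1)** $h$ is strongly convex on every compact convex subset of $\operatorname{dom}h$.
- **(Z2)** $-\mathcal V\subseteq\operatorname{int}\operatorname{dom}h^*$.
- **(Z3)** $\operatorname{dom}h^*$ is open.

Under (Z1) and (Z2), [4, Theorem 3.1] bounds the primal-dual gap of DA by
$$\frac{8G^2}{\mu_{\bar{\mathcal S}}(k+1)},\tag{1.1}$$
where $\mu_{\bar{\mathcal S}}$ is the modulus of strong convexity of $h$ on $\bar{\mathcal S}:=\operatorname{conv}\nabla h^*(-\mathcal V)$. Under (Z1) and (Z3), [4, Theorem 4.1] gives an $O(1/k)$ gap for a monotone variant, after an initial phase.

Simple problems escape both theorems. For $P(x)=\|x-c\|_1+\sum_i\exp(x_i)$, both (Z2) and (Z3) fail. Condition (Z1) fails for $h(x)=\sum_ix_i^4$, and for every $h$ that is affine on some segment. We therefore ask:

<p align="center"><i>How little must be assumed about h for a DA-type method to keep the O(1/k) primal-dual rate?</i></p>

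We show that curvature is needed at one point only. Let $x^*$ solve (P), and let $v^*\in\mathsf A^*\partial f(\mathsf Ax^*)$ satisfy $-v^*\in\partial h(x^*)$. Provided that the solution sets of $(\mathrm S_v)$ are bounded, it suffices that
$$h(z)\ge h(x^*)-\langle v^*,z-x^*\rangle+\tfrac\mu2\|z-x^*\|^2\quad\text{for all }z\text{ near }x^*.\tag{1.2}$$

This requires a new algorithm, as the following adaptation of [5, Example 1] shows. On $\mathbb R^2$, let $\mathsf A=I$ and $f=\|\cdot\|_2$. Let $h(x)=0.6(1-x_1-x_2)$ on $\operatorname{conv}\{0,e_1,e_2\}$, and $h=+\infty$ elsewhere. Then $x^*=0$ and $P_*=0.6$. Conditions (Z2) and (Z3) hold, and so does (1.2), with $v^*=(0.7,0.7)$ and $\mu=0.2$.

However, for every $v\in[e_1,e_2]$, one of $e_1,e_2$ solves $(\mathrm S_v)$, and $\nabla f(e_i)=e_i$. Start either method of [4] from the dual point $e_1$, and break ties at vertices. All primal iterates and their averages then lie in $[e_1,e_2]$, where $P\ge1/\sqrt2>P_*$.

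### 1.1 Main Contributions

1. We remove (Z2) and (Z3). Under (Z1) alone, a safeguarded DA method has gap at most $2G^2/(\mu(k+1))$ for all $k\ge1$, in any norm (Theorem 3.1). When (Z2) holds, one can take $\mu=\mu_{\bar{\mathcal S}}$. The method needs a starting dual point with a solvable subproblem, which exists exactly when (P) has a solution.

2. Our main result replaces (Z1) by (1.2). In the Euclidean norm, a new method certifies a primal-dual gap of $\varepsilon$ after $O(G^2/(\mu\varepsilon))$ oracle calls, plus lower-order terms (Theorem 4.1 and Corollary 4.1). It stores a constant number of vectors, knows no problem parameter, and adapts to other orders of growth.

3. For each order of growth, the leading term of this bound is optimal up to a constant factor among deterministic methods in high dimension (Theorem 5.1).

### 1.2 Notations

We write $F:=f\circ\mathsf A$. The closed ball with center $c$ and radius $a$ is $\mathcal B(c,a)$, and $\Pi$ denotes Euclidean projection. We use the convention $0^0=1$.

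A *cut* is a pair $(y,\gamma)$ with $\gamma\in\mathbb R$ and $\gamma\ge f^*(y)$. We identify it with the affine function $\ell(x)=\langle y,\mathsf Ax\rangle-\gamma$, and write $y(\ell):=y$. Thus $\ell\le F$, and the slope $\nabla\ell=\mathsf A^*y$ lies in $\mathcal V$. Convex combinations of cuts are cuts.

A subgradient $y\in\partial f(\mathsf Ax)$ gives the *tangent cut* $\ell_x$, with $\gamma=\langle y,\mathsf Ax\rangle-F(x)$. Set $\operatorname{val}(\ell):=\inf(\ell+h)\le P_*$. For every $x$,
$$0\le P(x)+D(y(\ell))\le P(x)-\operatorname{val}(\ell).\tag{1.3}$$

## 2 Assumptions and Their Implications

**Assumption 2.1.** For every $v$, the solution set of $(\mathrm S_v)$ is bounded (possibly empty).

Let $\Omega$ be the set of $v$ for which $(\mathrm S_v)$ has a solution.

**Lemma 2.1.** *Under Assumption 2.1, $\Omega=-\operatorname{int}\operatorname{dom}h^*$, and $h+\langle v,\cdot\rangle$ has compact sublevel sets for each $v\in\Omega$. A cut with slope in $\Omega$ exists if and only if (P) has a solution.*

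*Proof.* A closed proper convex function has a nonempty bounded set of minimizers if and only if all its sublevel sets are bounded. This in turn holds if and only if $0$ is interior to the domain of its conjugate [6, Corollaries 8.7.1 and 14.2.2]. The first claim follows.

If $\nabla\ell\in\Omega$, then $P\ge\ell+h$ has compact sublevel sets, and hence a minimizer. Conversely, let $x^*$ minimize $P$. Since $f$ is finite, the subdifferential sum and chain rules give $y^*\in\partial f(\mathsf Ax^*)$ with $-\mathsf A^*y^*\in\partial h(x^*)$. The corresponding tangent cut has slope in $\Omega$. ∎

Throughout, Assumption 2.1 holds and we are given a *starting cut* $\ell^0$ with $v^0:=\nabla\ell^0\in\Omega$. This asks no more than [4]: under (Z2) every cut qualifies, and under (Z3) so does the dual feasible point required there. Let $x^0$ solve $(\mathrm S_{v^0})$, and define
$$\phi:=\ell^0+h,\qquad\Delta_0:=P(x^0)-\phi(x^0),\qquad\Theta:=P(x^0)+4\Delta_0,\qquad\mathcal K:=\{\phi\le\Theta\}.$$
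We assume $\Delta_0>0$, since otherwise the initial gap is zero. The set $\mathcal K$ is compact and convex, and contains every $x$ with $P(x)\le P(x^0)$.

Fix a solution $x^*$ of (P) and a tangent cut $\ell^*$ at $x^*$ whose slope $v^*$ satisfies $-v^*\in\partial h(x^*)$. Any such pair may be used. Define
$$E(z):=h(z)-h(x^*)+\langle v^*,z-x^*\rangle=\ell^*(z)+h(z)-P_*.$$
Then $0\le E\le P-P_*$, and $E$ has compact sublevel sets by Lemma 2.1.

**Assumption 2.2.** There are $q\in[0,1)$, $M>0$ and $\eta\in(0,+\infty]$ such that $\|z-x^*\|\le M E(z)^q$ for all $z\in\operatorname{dom}h$ with $E(z)\le\eta$.

If $\eta<E(z)<\infty$, we may apply this assumption at $x^*+(\eta/E(z))(z-x^*)$. Hence
$$\|z-x^*\|\le R(E(z))\quad\forall z\in\operatorname{dom}h,\qquad R(t):=Mt^q+M\eta^{q-1}t.\tag{2.1}$$
The function $R$ is concave and nondecreasing on $[0,\infty)$.

### 2.1 Certificates for Assumptions 2.1 and 2.2

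**Lemma 2.2.**

1. *Assumption 2.1 holds if $h$ is strictly convex, or if $\operatorname{dom}h^*$ is open. The latter includes every $h$ with bounded domain.*
2. *Assumption 2.2 always holds with $q=0$.*
3. *If (1.2) holds for $\|z-x^*\|\le r$, then Assumption 2.2 holds with $q=1/2$, $M=\sqrt{2/\mu}$ and $\eta=\mu r^2/2$.*
4. *Condition (Z1) implies Assumption 2.1, and Assumption 2.2 with $q=1/2$.*

*Proof.* (1) Strict convexity makes solutions unique. If $\operatorname{dom}h^*$ is open and $v\in\Omega$, then $-v\in\operatorname{int}\operatorname{dom}h^*$, so $h+\langle v,\cdot\rangle$ has bounded sublevel sets.

(2) The set $\{E\le1\}$ is bounded.

(3) By convexity, $E(z)\ge(\mu r/2)\|z-x^*\|>\eta$ when $\|z-x^*\|>r$. So (1.2) applies on all of $\{E\le\eta\}$.

(4) Applied to segments, (Z1) gives strict convexity. Applied to $\{E\le1\}$, it gives $\mu>0$ with $E(z)\ge(\mu/2)\|z-x^*\|^2$ on that set. ∎

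The converse of (4) fails by the example in Section 1. As another example, $h(x)=\sum_ix_i^4$ satisfies (1.2) whenever $x^*$ has no zero coordinate. It always satisfies Assumption 2.2 with $q=1/4$, because $E(z)\ge\frac13\sum_i(z_i-x_i^*)^4$.

## 3 A Safeguarded DA Method and Its Convergence Rate Analysis

In this section the norm is arbitrary. When a subproblem is unsolvable, or its solution is too far away, we pull its linear term toward $v^0$. The following procedure does so, given thresholds $P(x^0)\le\underline\phi<\overline\phi\le+\infty$.

> **Procedure $\mathsf{Safe}(v;\underline\phi,\overline\phi)$**
>
> If $(\mathrm S_v)$ yields a solution $z$ with $\phi(z)\le\overline\phi$, return $(1,z)$.
>
> Otherwise bisect $[0,1]$. At the midpoint $s$ of the current interval, call the subproblem at $sv+(1-s)v^0$.
>
> - If it is unsolvable, or its solution $z$ has $\phi(z)>\overline\phi$, keep the left half.
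> - If $\phi(z)<\underline\phi$, keep the right half.
> - Otherwise return $(s,z)$.

**Lemma 3.1.** *Suppose that $\overline\phi=+\infty$ or that $h$ is strictly convex. For every compact convex set $\mathcal W\ni v^0$, there is $T<\infty$ such that $\mathsf{Safe}$ returns after at most $T$ subproblem calls, for every $v\in\mathcal W$.*

*Proof.* See Appendix A. ∎

> **Algorithm 1: Safeguarded Dual Averaging**
>
> **Input:** $\ell^0$ and $x^0$.
>
> **At iteration $k\ge0$:**
>
> 1. $\tilde\ell:=(1-\tau_k)\ell^k+\tau_k\ell_{x^k}$, where $\tau_k:=2/(k+2)$.
> 2. $(s_k,x^{k+1}):=\mathsf{Safe}(\nabla\tilde\ell;P(x^0),\Theta)$.
> 3. $\ell^{k+1}:=s_k\tilde\ell+(1-s_k)\ell^0$.

If every $s_k$ equals $1$, this is the DA method of [4]. In general, $x^k$ minimizes $\ell^k+h$ and lies in the convex set
$$\mathcal S:=\mathcal K\cap\operatorname{conv}\{z:z\text{ solves }(\mathrm S_v)\text{ for some }v\in\mathcal V\}.$$

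**Theorem 3.1.** *Assume (Z1), and let $\mu$ and $\mu_{\mathcal K}$ be moduli of strong convexity of $h$ on $\mathcal S$ and $\mathcal K$. For all $k\ge1$,*
$$\frac2{k(k+1)}\sum_{i=0}^{k-1}(i+1)P(x^i)-\operatorname{val}(\ell^k)\le\frac{2G^2}{\mu(k+1)}.\tag{3.1}$$
*The same bound holds for $P(x)+D(y(\ell^k))$, where $x$ is the corresponding weighted average of $x^0,\dots,x^{k-1}$, or the best of these points. Every iteration $k\ge\max\{1,G^4/(\mu_{\mathcal K}\Delta_0)^2\}$ makes exactly one subproblem call.*

*Proof.* Let $\psi_k:=\ell^k+h$, $\psi_k^*:=\psi_k(x^k)=\operatorname{val}(\ell^k)$ and $\tilde\psi:=\tilde\ell+h$. The affine function $\ell_{x^k}-\ell^k$ equals $P(x^k)-\psi_k^*$ at $x^k$, and its slope has norm at most $G$. Since $x^k$ minimizes $\psi_k$, for $x\in\mathcal S$ we obtain
$$\tilde\psi(x)\ge(1-\tau_k)\psi_k^*+\tau_kP(x^k)+\tfrac\mu2\|x-x^k\|^2-\tau_kG\|x-x^k\|.\tag{3.2}$$

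Next,
$$\psi_{k+1}^*=s_k\tilde\psi(x^{k+1})+(1-s_k)\phi(x^{k+1}),\qquad s_k>0.$$
If $s_k<1$, then $\phi(x^{k+1})\ge P(x^0)\ge\psi_{k+1}^*$. So in all cases $\psi_{k+1}^*\ge\tilde\psi(x^{k+1})$, and (3.2) gives
$$\psi_{k+1}^*\ge(1-\tau_k)\psi_k^*+\tau_kP(x^k)-\frac{\tau_k^2G^2}{2\mu}.$$
With $\beta_k:=k(k+1)/2$, it follows that
$$\beta_{k+1}\psi_{k+1}^*\ge\beta_k\psi_k^*+(k+1)P(x^k)-G^2/\mu.$$
Summing proves (3.1). The gap bounds follow from convexity and (1.3).

For the last claim, let $\tilde x$ minimize $\tilde\psi$ over $\mathcal K$. Inequality (3.1) holds with $\mu_{\mathcal K}$ in place of $\mu$, and so does (3.2), now for all $x\in\mathcal K$. Therefore
$$\|\tilde x-x^k\|\le\frac{2\tau_kG}{\mu_{\mathcal K}},\qquad\frac{\mu_{\mathcal K}}2\|x^k-x^*\|^2\le P_*-\psi_k^*\le\frac{2G^2}{\mu_{\mathcal K}(k+1)}.$$
Thus $\|\tilde x-x^*\|\le4G/(\mu_{\mathcal K}\sqrt{k+1})$. The function $\phi-\tilde\psi$ is $G$-Lipschitz on $\operatorname{dom}h$, and $\tilde\psi(\tilde x)\le\tilde\psi(x^*)$. For the stated $k$ this gives
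$$\phi(\tilde x)\le\phi(x^*)+G\|\tilde x-x^*\|<P(x^0)+4\Delta_0=\Theta.$$
Every segment from $\tilde x$ to a point of $\operatorname{dom}h$ therefore begins inside $\mathcal K$. By convexity, $\tilde x$ is the unique global minimizer of $\tilde\psi$, and $\mathsf{Safe}$ returns it at once. ∎

### 3.1 Some Remarks on Theorem 3.1

First, (Z2) implies $\mathcal S\subseteq\bar{\mathcal S}$. We may then take $\mu=\mu_{\bar{\mathcal S}}$, so (3.1) is at most a quarter of (1.1).

Second, the total number of extra subproblem calls is bounded independently of $k$, by Lemma 3.1 and the last claim of the theorem.

Third, the theorem covers $\|x-c\|_1+\sum_i\exp(x_i)$, starting from $y(\ell^0)=(-1,\dots,-1)$.

## 4 Removing Strong Convexity, and a New DA-Type Method

From now on the norm is Euclidean, and only Assumptions 2.1 and 2.2 are imposed.

### 4.1 Introduction to Algorithm 2

The example in Section 1 shows that we must be willing to query $h$ at slopes other than averages of past subgradients. We therefore run DA jointly on a query point $x$ for $F$ and a query slope $v$ for $h$. Two difficulties arise.

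First, the answers $z$ to the subproblems need not be close to $x^*$. We give distant answers small weights. By (2.1), they also have large $E(z)$, and the regret bound limits how often this can occur.

Second, the averaged slope and the averaged subgradient agree only approximately. Since $h^*$ is not smooth, the mismatch can ruin the dual value, and we obtain a lower bound on $P$ that is valid only on a ball. We enlarge this ball geometrically until it yields a true dual bound. Growth makes large balls cheaper to certify, so the enlargement adds no logarithmic factor to the leading term.

A *certificate* is a pair $(\ell,m)$, where $\ell$ is a cut and $m$ is an affine function with $m\le\ell+h$ on $\mathcal K$. Convex combinations of certificates are certificates.

Let $b_0:=\|\nabla\ell_{x^0}-v^0\|\le G$. If $b_0=0$, then $\operatorname{val}(\ell_{x^0})=P(x^0)$ and the problem is solved. So we assume $b_0>0$.

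> **Algorithm 2: Dual Averaging With Expanding Certificates**
>
> **Input:** $(\hat x,\hat\ell,b):=(x^0,\ell^0,b_0)$ and a tolerance $\varepsilon>0$.
>
> **At each stage:** Set $\hat P:=P(\hat x)$ and $\delta:=\hat P-\operatorname{val}(\hat\ell)$. If $\delta\le\varepsilon$, return $(\hat x,y(\hat\ell))$. Otherwise set
> $$\hat v:=\nabla\hat\ell,\qquad\Lambda:=\hat P-\delta/2,\qquad\sigma:=\delta/(96b),\qquad\theta:=\delta/(4\Delta_0).$$
> Start from the certificate $(\ell,m):=(\hat\ell,\hat P-\delta)$, and repeat the following **round**.
>
> 1. Let $c$ be the projection of $\hat x$ onto $\{m\le\Lambda\}$, and let $d:=\|c-\hat x\|$.
> 2. For $N=1,4,16,\dots$, call $\mathsf{Run}(c,a,N)$ with $a:=\max\{d/2,\sigma\sqrt N\}$, until it does not fail. If it returns a point, make that point $\hat x$ and begin a new stage.
> 3. Otherwise it returns a certificate. Replace $(\ell,m)$ by the convex combination of the two certificates whose affine function has the largest minimum over $\mathcal B(\hat x,\sqrt{d^2+a^2})$.
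> 4. Let $\ell':=(1-\theta)\ell+\theta\ell^0$. If $(\mathrm S_{\nabla\ell'})$ is solvable and $\operatorname{val}(\ell')\ge\hat P-3\delta/4$, set $\hat\ell:=\ell'$ and begin a new stage.
>
> **Interruption:** Whenever a computed tangent cut has slope outside $\mathcal B(\hat v,b)$, double $b$ and begin a new stage immediately.

In the procedure below, a bar denotes the average over the steps made so far, with weights proportional to $\lambda_i$.

> **Procedure $\mathsf{Run}(c,a,N)$**
>
> For $i=1,\dots,N$:
>
> 1. Set
> $$x_i:=\Pi_{\mathcal B(c,a)}\Big(c-\frac{a^2}{2b\sqrt N}\sum_{j<i}\lambda_j(g_j-v_j)\Big),\qquad v_i:=\Pi_{\mathcal B(\hat v,b)}\Big(\hat v-\frac b{\sqrt N}\sum_{j<i}\lambda_j(x_j-z_j)\Big).$$
> 2. Compute $\ell_i:=\ell_{x_i}$ and $g_i:=\nabla\ell_i$. Let $z_i$ be the point returned by $\mathsf{Safe}(v_i;\Theta,+\infty)$.
> 3. Set $\lambda_i:=1/(a+\|x_i-z_i\|)$ and $m_i(x):=\ell_i(x)+h(z_i)+\langle v_i,z_i-x\rangle$.
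> 4. If $\bar m>\Lambda$ on $\mathcal B(c,a)$, return $(\bar\ell,\bar m)$.
>
> After step $N$, compute $\ell_{\bar z}$. If $P(\bar z)\le\hat P-\delta/4$, return $\bar z$. Otherwise **fail**.

The minimum of an affine function $m$ over $\mathcal B(c,a)$ is $m(c)-a\|\nabla m\|$. Hence the test in $\mathsf{Run}$ is explicit, and Step 3 of a round reduces to a scalar quadratic equation.

### 4.2 Convergence Rate Analysis of Algorithm 2

Throughout the algorithm, $\hat P\le P(x^0)$, $\delta\le\Delta_0$ and $\hat x\in\mathcal K$. Also $b\le2G$, because $b$ is doubled only when $b<G$. Define
$$\kappa(t):=\Big(\frac{GM}{t^{1-q}}\Big)^2,\qquad\kappa(+\infty):=0,\qquad D_{\mathcal K}:=\operatorname{diam}\mathcal K.$$

We begin with the properties of certificates.

**Lemma 4.1.**

1. *Each $(\ell_i,m_i)$ is a certificate.*
2. *After Step 3 of a round, $m>\Lambda$ on $\mathcal B(\hat x,\sqrt{d^2+a^2})$.*
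3. *If $m\ge\Lambda$ on $\mathcal K$ after Step 3, then Step 4 ends the stage.*

*Proof.* (1) Let $(s,z_i)$ be the output of $\mathsf{Safe}$. Then $z_i$ minimizes $s(h+\langle v_i,\cdot\rangle)+(1-s)\phi$, with $s>0$. If $s<1$, then $\phi(z_i)\ge\Theta\ge\phi(x)$ for $x\in\mathcal K$. In either case,
$$h(z_i)+\langle v_i,z_i\rangle\le h(x)+\langle v_i,x\rangle\quad\forall x\in\mathcal K,$$
which is the claim.

(2) Let $m$ be the affine function before the update, and let $x$ lie in the stated ball. If $m(x)\le\Lambda$, the projection inequality gives
$$\|x-c\|^2\le\|x-\hat x\|^2-d^2\le a^2,$$
and so $\bar m(x)>\Lambda$. Thus $\max\{m,\bar m\}>\Lambda$ on this compact ball. By the minimax theorem, some convex combination of $m$ and $\bar m$ also exceeds $\Lambda$ there.

(3) Let $\psi':=\ell'+h=(1-\theta)(\ell+h)+\theta\phi$. We have $\ell+h\ge\Lambda$ on $\mathcal K$, and $\phi\ge P(x^0)-\Delta_0\ge\Lambda-\Delta_0$ everywhere. Hence
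$$\psi'\ge\Lambda-\theta\Delta_0=\hat P-3\delta/4\quad\text{on }\mathcal K.$$
It remains to show that the minimum over $\mathcal K$ is global. Take $x\in\operatorname{dom}h\setminus\mathcal K$. A closed convex function is continuous on any segment in its domain, so some $x'\in(\hat x,x)$ has $\phi(x')=\Theta\ge\Lambda+4\Delta_0$. At that point,
$$\psi'(x')\ge\Lambda+4\theta\Delta_0=\Lambda+\delta>\hat P\ge\psi'(\hat x).$$
By convexity, $\psi'(x)>\psi'(\hat x)$. So $\psi'$ attains its global minimum in the compact set $\mathcal K$. ∎

By part (3), the set $\{m\le\Lambda\}$ is nonempty whenever a round begins. Next we recall the standard regret bound for DA [1].

**Lemma 4.2.** *Let $k\le N$, and let $p_1,\dots,p_k$ have norm at most $\beta$. Put $w_i:=\Pi_{\mathcal B(c,r)}\big(c-\frac r{\beta\sqrt N}\sum_{j<i}p_j\big)$. Then $\sum_{i\le k}\langle p_i,w_i-w\rangle\le r\beta\sqrt N$ for all $w\in\mathcal B(c,r)$.*

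*Proof.* See Appendix B. ∎

To apply it, define the affine functions
$$u_i(v):=F(x_i)+h(z_i)+\langle v,z_i-x_i\rangle.$$
For every cut $\ell$, the inequality $F(x_i)\ge\ell(x_i)$ gives
$$u_i(\nabla\ell)\ge\ell(z_i)+h(z_i).\tag{4.1}$$

**Lemma 4.3.** *Suppose a run completes $k$ steps without being interrupted and without returning a certificate. For all $v\in\mathcal B(\hat v,b)$ and all $e$ with $\|e\|\le1$,*
$$\sum_{i\le k}\lambda_i\big(u_i(v)-\Lambda\big)\le3b\sqrt N,\tag{4.2}$$
$$\sum_{i\le k}\lambda_i\Big(\frac{E(z_i)}G+\langle e,z_i-x_i\rangle\Big)\le6\sqrt N+\frac\delta b\sum_{i\le k}\lambda_i.\tag{4.3}$$

*Proof.* Expanding the definitions gives
$$u_i(v)-m_i(x)=\langle g_i-v_i,x_i-x\rangle+\langle x_i-z_i,v_i-v\rangle.$$
Both $g_i$ and $v_i$ lie in $\mathcal B(\hat v,b)$, so $\lambda_i\|g_i-v_i\|\le2b/a$. Also $\lambda_i\|x_i-z_i\|\le1$. Applying Lemma 4.2 to each sequence yields
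$$\sum_{i\le k}\lambda_i\big(u_i(v)-m_i(x)\big)\le3b\sqrt N\qquad\forall x\in\mathcal B(c,a).$$
No certificate was returned at step $k$, so some $x\in\mathcal B(c,a)$ has $\bar m(x)\le\Lambda$. This proves (4.2).

The slope $v^*$ may lie outside $\mathcal B(\hat v,b)$, so we move only part of the way toward it. Let $t:=b/(2G)\le1$ and
$$v:=(1-t)\hat v+tv^*+(b/2)e\in\mathcal B(\hat v,b).$$
By (4.1), $u_i(\hat v)\ge\hat P-\delta$ and $u_i(v^*)\ge P_*+E(z_i)\ge\hat P-\delta+E(z_i)$. Hence
$$u_i(v)-\Lambda\ge-\frac\delta2+\frac b{2G}E(z_i)+\frac b2\langle e,z_i-x_i\rangle.$$
Substituting into (4.2) gives (4.3). ∎

The next lemma is the central estimate. For $q>0$, it says that a larger ball needs a shorter run.

**Lemma 4.4.** *Let $N_0:=(144+480\sqrt{\kappa(\eta)})^2$. If a run in Algorithm 2 has $N\ge N_0$ and fails, then*
$$a^{1-q}N^{q/2}\le20M(24G)^q.$$

*Proof.* Write $\operatorname{avg}$ for the $\lambda$-weighted average over all $N$ steps, and set
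$$H:=\frac N{\sum_i\lambda_i}=a+\operatorname{avg}\|x_i-z_i\|,\qquad\xi:=\frac H{\sqrt N}.$$
The run was not interrupted, so $v=\nabla\ell_{\bar z}$ is admissible in (4.2). By (4.1) and convexity of $h$, we get $P(\bar z)-\Lambda\le3b\xi$. Failure means that $P(\bar z)-\Lambda>\delta/4$. Therefore
$$\delta\le12b\xi\le24G\xi,\qquad\sigma\sqrt N\le H/8.\tag{4.4}$$
Divide (4.3) by $\sum_i\lambda_i$ and maximize over $e$. With (4.4), this gives
$$\operatorname{avg}E(z_i)/G+\|\bar z-\bar x\|\le18\xi.\tag{4.5}$$

Let $Y:=R(24G\xi)$. By (2.1), Jensen's inequality and (4.5), $\operatorname{avg}\|z_i-x^*\|\le Y$. Since $E(\hat x)\le\delta$, (4.4) also gives $\|\hat x-x^*\|\le Y$. Thus $\operatorname{avg}\|z_i-\hat x\|\le2Y$. Recalling that $x_i\in\mathcal B(c,a)$, we obtain
$$d\le\|c-\bar x\|+\|\bar x-\bar z\|+\|\bar z-\hat x\|\le a+18\xi+2Y,$$
$$H\le2a+d+2Y\le3a+18\xi+4Y.$$
If $a=d/2$, the first line gives $a\le18\xi+2Y$. Otherwise $a=\sigma\sqrt N\le H/8$. In both cases, the second line gives
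$$H\le72\xi+10Y=\big(72+240\sqrt{\kappa(\eta)}\big)\frac H{\sqrt N}+10M\Big(\frac{24GH}{\sqrt N}\Big)^q.$$
For $N\ge N_0$, the first term on the right is at most $H/2$. Hence $H^{1-q}N^{q/2}\le20M(24G)^q$. Since $a\le H$, the lemma follows. ∎

We can now state the main result. Let
$$\mathcal L_\varepsilon:=\ln\Big(3+\frac G\varepsilon\Big(D_{\mathcal K}+\frac{\Delta_0}{b_0}\Big)\Big).$$

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, Algorithm 2 returns $(x,y)$ with $P(x)+D(y)\le\varepsilon$.*

*(a) The numbers of subgradient evaluations, of calls to $\mathsf{Safe}$, and of other subproblem calls are each at most*
$$C_q\,\kappa(\varepsilon)+C\big(1+\kappa(\eta)\big)\mathcal L_\varepsilon^2,\tag{4.6}$$
*where $C$ is an absolute constant and $C_q$ depends only on $q$.*

*(b) A call to $\mathsf{Safe}$ makes one subproblem call if $v_i\in\Omega$, and at most $T$ otherwise, where $T$ does not depend on $\varepsilon$. If $q>0$, then for a fixed instance the number of calls with $v_i\notin\Omega$ is $O(\varepsilon^{q-1}\ln(1/\varepsilon))=o(\kappa(\varepsilon))$ as $\varepsilon\to0$.*

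*Proof.* We prove (a) here and (b) in Appendix C. Fix a stage with $\delta>\varepsilon$, and note that $\sigma>\varepsilon/(192G)$.

*Number of rounds.* Since $a^{1-q}N^{q/2}\ge\sigma^{1-q}\sqrt N$, Lemma 4.4 shows that every round is finite. Let $d_j$ be the distance computed in round $j$. Let $(a_j,N_j)$ be the parameters of its last run, which may have been interrupted.

If round $j+1$ takes place, parts (2) and (3) of Lemma 4.1 give
$$d_j^2+a_j^2\le d_{j+1}^2\le D_{\mathcal K}^2.\tag{4.7}$$
As $a_j\ge\max\{d_j/2,\sigma\}$, we have $d_2\ge\sigma$ and $d_{j+1}^2\ge\frac54d_j^2$. So the stage has $J=O(\mathcal L_\varepsilon)$ rounds.

Moreover, each interval $[r,2r)$ contains $a_j$ for at most 16 indices $j$. Indeed, after 16 such rounds, (4.7) gives $d\ge4r$, and all later radii are at least $2r$.

*Cost of a round.* Put
$$\alpha_j:=a_j/\sigma\ge\sqrt{N_j},\qquad\Gamma:=40M(24G)^q\sigma^{q-1}.$$
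Suppose $N_j\ge4N_0$. The preceding run of the round failed, with length $N_j/4$ and radius at least $a_j/2$. Lemma 4.4 then gives
$$\alpha_j^{1-q}\big(\sqrt{N_j}\big)^q\le\Gamma.$$
Because $\sqrt{N_j}\le\alpha_j$, this remains true when $q$ is replaced by $\bar q:=\max\{q,1/2\}$ on the left side. With $\chi:=(1-\bar q)/\bar q\in(0,1]$, we conclude that
$$N_j\le\Gamma^2\min\big\{(\alpha_j/\Gamma)^2,\ (\Gamma/\alpha_j)^{2\chi}\big\}\qquad\text{whenever }N_j\ge4N_0.\tag{4.8}$$

*Cost of a stage.* Group the rounds by the dyadic interval that contains $\alpha_j/\Gamma$. Each group has at most 16 members, so
$$\sum_jN_j\le4N_0J+16\Gamma^2\sum_{l\ge0}\big(4^{-l}+4^{-\chi l}\big)\le4N_0J+\frac{32\,\Gamma^2}{1-4^{-\chi}}.\tag{4.9}$$
The run lengths in round $j$ sum to at most $4N_j/3$. Hence the round makes at most $3N_j$ calls of each kind.

*Sum over stages.* A stage ends either by doubling $b$ or by multiplying $\delta$ by at most $3/4$. In both cases, $\sigma$ is multiplied by at most $3/4$. Initially $\sigma=\Delta_0/(96b_0)$, and $\sigma>\varepsilon/(192G)$ until termination. So there are $O(\mathcal L_\varepsilon)$ stages.

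From one stage to the next, $\Gamma^2$ grows by a factor of at least $(4/3)^{2-2q}$. In every stage with $\delta>\varepsilon$, we have $\Gamma^2\le7680^2\kappa(\varepsilon)$. Summing (4.9) gives (4.6). At termination, (1.3) bounds the gap by $\delta\le\varepsilon$. ∎

The tolerance enters Algorithm 2 only through the stopping test. If that test is omitted (except when $\delta=0$), the gap after $k$ oracle calls is $O(k^{-1/(2-2q)})$. Combining Theorem 4.1 with Lemma 2.2(3) answers the question of Section 1.

**Corollary 4.1.** *Suppose Assumption 2.1 and (1.2) hold. Let $\mathcal N(\varepsilon)$ count all subgradient and subproblem calls of Algorithm 2, including those inside $\mathsf{Safe}$. For an absolute constant $C$,*
$$\limsup_{\varepsilon\to0}\ \varepsilon\,\mathcal N(\varepsilon)\le C\,G^2/\mu.$$

**Remark 4.1 (Comparison with (1.1)).** By Lemma 2.2(4), Theorem 4.1 gives the $O(1/k)$ rate on both problem classes of [4]. The modulus in Corollary 4.1 is measured at the solution. By contrast, $\mu_{\bar{\mathcal S}}$ is the worst modulus on a set that contains the solutions of $(\mathrm S_v)$ for all $v\in\mathcal V$.

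**Remark 4.2 (Adaptivity).** The bound (4.6) holds for all valid triples $(q,M,\eta)$ at once. For example, if $E(z)\ge\rho\|z-x^*\|$ for all $z$, the triple $(0,\varepsilon/\rho,\varepsilon)$ gives $O((1+G^2/\rho^2)\mathcal L_\varepsilon^2)$.

## 5 Optimality of the Convergence Rate

We now show that the term $\kappa(\varepsilon)$ in (4.6) cannot be improved. A method may query the first-order oracle of $f$, the subproblem, and the value of $h$ at arbitrary arguments, and may output any point. The proof uses the resisting-oracle technique of [7], with a feasible set that hides the point at which growth holds.

**Theorem 5.1.** *Let $q\in[0,1)$ and $G,M,\varepsilon>0$. Let $k$ satisfy $144(k+1)\le\kappa(\varepsilon)$, and let $n\ge5(k+1)$. For every deterministic method making at most $k$ oracle calls, there are an instance on $\mathbb R^n$ and a starting cut such that:*

- *$\mathsf A=I$ and $\operatorname{diam}\mathcal V\le G$;*
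- *Assumptions 2.1 and 2.2 hold, with parameters $(q,M,+\infty)$;*
- *the output $x$ satisfies $P(x)-P_*\ge\varepsilon$.*

*Proof.* Put $K:=k+1$ and $r:=4\sqrt K\varepsilon/G$. For orthonormal vectors $w_1,\dots,w_{4K}$ chosen below, let
$$f(x):=\frac G2\max_j\langle w_j,x\rangle,\qquad x^*:=-\frac r{2\sqrt K}\sum_jw_j,\qquad v^*:=\frac G{8K}\sum_jw_j.$$
Let $h$ be the indicator function of $\mathcal C:=\operatorname{conv}(\mathcal B(0,r/2)\cup\{x^*\})$. Assumption 2.1 holds, and $\operatorname{diam}\mathcal V\le G$.

*Growth.* We have $v^*\in\partial f(x^*)$, $\|v^*\|=\varepsilon/r$ and $f(x^*)=\langle v^*,x^*\rangle=-\varepsilon$. Write $z\in\mathcal C$ as $x^*+\lambda(w-x^*)$, with $\lambda\in[0,1]$ and $\|w\|\le r/2$. Then
$$E(z)=\langle v^*,z-x^*\rangle\ge\lambda\varepsilon/2.$$
So $x^*$ is optimal and $P_*=-\varepsilon$. Furthermore,
$$\|z-x^*\|\le\tfrac32r\lambda^q\le3r\varepsilon^{-q}E(z)^q\le ME(z)^q,$$
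where the last step uses $144K\le\kappa(\varepsilon)$.

*The oracle.* Fix $w_1$, and supply $\ell^0(x)=(G/2)\langle w_1,x\rangle$ and $x^0=-rw_1/2$. We may assume that exactly $k$ calls are made. Let $p_1,\dots,p_k$ be their arguments, and let $p_K$ be the output.

After seeing $p_i$, choose $w_{i+1}$ orthogonal to $w_1,\dots,w_i$ and $p_1,\dots,p_i$. Answer as though $f$ were $(G/2)\max_{j\le i+1}\langle w_j,\cdot\rangle$ and $h$ were the indicator of $\mathcal B(0,r/2)$. At the end, choose the remaining $w_j$ orthogonal to all the $p_i$. This is possible because $n\ge5K$.

*Consistency.* We have $p_i\perp w_j$ for $j>i$, so the answers about $f$ are correct. Also,
$$|\langle p_i,x^*\rangle|\le\frac r{2\sqrt K}\sqrt i\,\|p_i\|\le\frac r2\|p_i\|.$$
Hence $\langle p_i,\cdot\rangle$ has the same minimum and maximum over $\mathcal C$ as over $\mathcal B(0,r/2)$. Equality of the minima validates the subproblem answers, and the same argument validates $x^0$. Equality of the maxima shows that $p_i\in\mathcal C$ if and only if $\|p_i\|\le r/2$, which validates the values of $h$.

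Finally, $P(p_K)\ge(G/2)\langle w_{K+1},p_K\rangle=0=P_*+\varepsilon$. ∎

## 6 Related Work

The closest work is [4], whose problem setting we follow. Two other lines of work supply ingredients of our methods.

### 6.1 Nonsmooth optimization with linear minimization oracles

When $h$ is the indicator of a compact set, $(\mathrm S_v)$ is a linear minimization. Methods with $O(\varepsilon^{-2})$ calls to both oracles are given in [8, 9], and a lower bound in [10]. The separation of $x$ from $z$ in $\mathsf{Run}$ is the variable splitting of Asgari and Neely [9]. Recovering a solution by averaging oracle answers follows the principle of [11].

Zhao [12] extends this splitting to Hölder smooth $f$ with $\mathsf A(\operatorname{dom}h)$ bounded, and obtains parameter-free versions at the cost of a logarithmic factor. For merely Lipschitz $f$, those bounds are of order $\varepsilon^{-2}$, which corresponds to $q=0$ here. The $O(1/k)$ rate in [9] requires a strongly convex objective and a stronger, local oracle.

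Halbey, Welzel and Pokutta [13] obtain bounds that are logarithmic in $1/\varepsilon$ and polynomial in the dimension, again for indicators of compact sets. This is consistent with Theorem 5.1, where the dimension grows with $k$.

### 6.2 Level methods, normalization and contraction

Projecting onto an aggregated level set is a classical device of level methods [14, 15]. Jiang, Tang and Zhang [16] use an affine minorant in a certify-or-improve scheme to adapt to unknown growth. These methods rely on first-order information about the whole objective, and on subproblems over the feasible set that our oracles do not provide.

Weighting by inverse norms goes back to the weighted dual averages of [1]. Contraction toward an interior point was used for the Frank-Wolfe method in [17].

To our knowledge, the new elements here are the lossless safeguard of Theorem 3.1, the estimate of Lemma 4.4, and its use to obtain a dual solution without a logarithmic loss in the leading term.

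## 7 Concluding Remarks: a Dual Perspective

DA is a generalized Frank-Wolfe method applied to (D) [2, 3, 4]. From that side, Theorem 3.1 allows a locally smooth objective whose domain is not open, such as the entropy. Condition (1.2) corresponds to a local quadratic upper bound on $h^*$ at the single point $-v^*$. Algorithm 2 thus attains the Frank-Wolfe rate for objectives that are smooth only at a solution.

Two limitations remain. The constants in Theorem 4.1 are large, and we have not tried to optimize them. Also, unlike Theorem 3.1, Theorem 4.1 is Euclidean. Its rates carry over to other norms by norm equivalence, but the constants may then depend on the dimension.

## Appendix A. Proof of Lemma 3.1

Let $\mathcal E$ be the set of $v\in\mathcal W$ for which $(\mathrm S_v)$ has a solution $z$ with $\phi(z)\le\underline\phi$. It contains $v^0$. It is compact, because $\{\phi\le\underline\phi\}$ is compact and the graph of $\partial h$ is closed.

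If $\overline\phi=+\infty$, let $\mathcal O:=\Omega$. Otherwise $h$ is strictly convex, and for $v\in\Omega$ the unique solution is $z(v)=\nabla h^*(-v)$. This map is continuous on $\Omega$ [6, Theorems 25.1 and 25.5], and so is
$$\phi(z(v))=\ell^0(z(v))-h^*(-v)-\langle v,z(v)\rangle.$$
In this case let $\mathcal O:=\{v\in\Omega:\phi(z(v))<\overline\phi\}$.

In both cases $\mathcal O$ is open and contains $\mathcal E$. So it contains all points within some distance $\rho>0$ of $\mathcal E$.

During bisection, the slope at the left endpoint lies in $\mathcal E$, and the slope at the right endpoint lies outside $\mathcal O$. After $j$ halvings, these slopes are within $2^{-j}\operatorname{diam}\mathcal W$ of each other, so this quantity must exceed $\rho$. We may therefore take
$$T=2+\log_2\max\{1,\operatorname{diam}\mathcal W/\rho\}.\qquad∎$$

## Appendix B. Proof of Lemma 4.2

Let $\nu:=r/(\beta\sqrt N)$, $S_i:=\sum_{j\le i}p_j$, and
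$$\Phi(S):=\max_{w\in\mathcal B(c,r)}\Big\{-\langle S,w-c\rangle-\frac{\|w-c\|^2}{2\nu}\Big\}.$$
The function $\Phi$ has a $\nu$-Lipschitz gradient, with $\Phi(0)=0$ and $\nabla\Phi(S_{i-1})=c-w_i$. For $w\in\mathcal B(c,r)$, it follows that
$$-\langle S_k,w-c\rangle-\frac{r^2}{2\nu}\le\Phi(S_k)\le-\sum_{i\le k}\langle p_i,w_i-c\rangle+\frac{\nu N\beta^2}2.$$
Rearranging gives the bound $r^2/(2\nu)+\nu N\beta^2/2=r\beta\sqrt N$. ∎

## Appendix C. Proof of Theorem 4.1(b)

Every $v_i$ lies in $\mathcal B(v^0,3G)$, so the first claim follows from the definition of $\mathsf{Safe}$ and Lemma 3.1.

Now let $q>0$, and call a step *exceptional* if $v_i\notin\Omega$. The constants below may depend on the instance, but not on $\varepsilon$.

At an exceptional step, $\phi(z_i)\ge\Theta$. Hence
$$4\Delta_0\le\phi(z_i)-\phi(x^*)=E(z_i)+\langle v^0-v^*,z_i-x^*\rangle\le E(z_i)+G\,R(E(z_i)).$$
Since $R(t)\to0$ as $t\to0$, this forces $E(z_i)\ge t_0$ for a constant $t_0>0$.

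By (4.8), every run has $\sqrt N\le\max\{2\sqrt{N_0},\Gamma\}$. Moreover, $\sigma\le\Delta_0/(96b_0)$, $\sigma\Gamma=40M(24G\sigma)^q$ and $d\le D_{\mathcal K}$. So all radii are bounded by a constant $a_{\max}$, and
$$1/\lambda_i\le2a+d+\|\hat x-x^*\|+\|z_i-x^*\|\le2a_{\max}+2D_{\mathcal K}+R(E(z_i)).$$
As $R(t)/t$ is nonincreasing, there is a constant $c_0>0$ with $\lambda_iE(z_i)\ge c_0$ at every exceptional step.

Apply (4.3) with $e=0$ to all steps of a run except its last. Using $\sum_i\lambda_i\le N/a\le\sqrt N/\sigma$ and $\delta/b=96\sigma$, we get
$$\sum_i\lambda_iE(z_i)\le102\,G\sqrt N.$$
Thus a run has $O(\sqrt N)$ exceptional steps, and a round with final run length $N_j$ has $O(\sqrt{N_j})$.

By the proof of part (a), there are $O(\mathcal L_\varepsilon^2)$ rounds in total, and their values $N_j$ sum to $O(\varepsilon^{2q-2})$. By the Cauchy–Schwarz inequality, the total number of exceptional steps is $O(\mathcal L_\varepsilon\,\varepsilon^{q-1})$. ∎
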